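# A Chernoff–Savage theorem for two-step least weighted squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step least weighted squares (2S-LWS) estimator of Čížek (2007, 2011) inherits the breakdown point of an initial fit and matches least squares when the errors are normal. We study its quantile-weighted version, with the first $3p$ weights set equal, for all symmetric, unimodal, Hölder continuous error densities $f$. Its asymptotic variance is strictly smaller than that of least squares at every non-normal density in this class. If $\log f(\sqrt y)$ is convex or concave, as for normal scale mixtures and exponential power laws, the variance is also strictly smaller than that of the normal-scores rank estimator, again except at the normal law. The underlying limit theorem allows any consistent initial estimator and needs no moments of the errors. It assumes stationary ergodic data, regressors with more than two moments, and errors independent of the past.

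*Keywords:* asymptotic relative efficiency, breakdown point, least weighted squares, normal scores

*JEL classification:* C13, C14, C22

## 1 Introduction

Users of high-breakdown regression usually expect to lose precision relative to least squares (LS) when the data are clean. Least trimmed squares (LTS; Rousseeuw, 1985) and the trimmed rank estimators of Hössjer (1994) lose much of it at the normal law. MM-estimators (Yohai, 1987) lose less.

Later methods remove the loss at the normal law. They include the adaptively reweighted estimator of Gervini and Yohai (2002), the empirical likelihood method of Bondell and Stefanski (2013), and reweighted LTS (Čížek, 2013). The capped least squares estimator of Sun, Mao and Zhou (2021) has the limit law of LS under moment conditions. Miao et al. (2026) select a redescending loss from a finite family and leave its joint breakdown point open.

The closest work is Čížek (2007, 2011), who introduced 2S-LWS by giving data-dependent weights to the least weighted squares estimator of Víšek (2002). His main result is that 2S-LWS has a normal limit that does not depend on the initial estimator and that equals the limit of LS under normal errors. The quantile-weighted version, 2S-LWS-Q, was also more efficient than LS in his numerical work with several other laws. This leaves open whether it can lose to LS elsewhere.

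The classical guarantee of this kind is due to Chernoff and Savage (1958): normal-scores rank methods are asymptotically at least as efficient as their LS counterparts, with equality only at the normal law. The corresponding regression estimator (Jaeckel, 1972), however, can be broken by a single leverage point.

We prove that 2S-LWS-Q, with a small safeguard on its first few weights, has such a guarantee. Let $V_Q$, $V_{NS}$ and $\sigma^2\le\infty$ be the scalar factors in the asymptotic covariance matrices of 2S-LWS-Q, normal scores and LS. For symmetric, unimodal, Hölder continuous error densities we obtain the following.

1. $V_Q\le\sigma^2$, with equality only at the normal law.
2. $V_Q\le V_{NS}$, with equality only at the normal law, whenever the limiting weight function is quasi-concave. This covers the Student, logistic, double exponential, symmetric stable and exponential power laws.
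3. The estimator is asymptotically normal for every consistent initial estimator, with no rate of convergence, no moments of the errors and no mixing rate. The data are stationary and ergodic, the regressors have more than two moments, and each error is independent of the past.

The estimator needs no bandwidth, cut-off point or scale estimate, and it can attain the largest breakdown point of a regression equivariant estimator. To our knowledge, neither inequality was known for any of the high-breakdown methods above. We do not claim the Cramér–Rao bound at non-normal laws, which Stone (1975) and Bickel (1982) reach by nonparametric estimation of the score function.

Section 2 defines the estimator and Section 3 gives its breakdown point. Sections 4 and 5 treat its limit law and its efficiency. The appendices contain the proofs.

## 2 Two-step least weighted squares

Consider the model
$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad i=1,\dots,n,\quad n>p.$$
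Let $r_{[1]}(\beta)\le\dots\le r_{[n]}(\beta)$ be the ordered values of $|y_i-x_i^\top\beta|$. Given data-dependent weights $\hat w_i\ge0$, a 2S-LWS estimator $\hat\beta_n$ is any measurable global minimizer of
$$S_n(\beta)=\sum_{i=1}^n\hat w_i\,r_{[i]}^2(\beta).$$

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The $\chi_1^2$ quantile function is $a(t)=\{\Phi^{-1}((1+t)/2)\}^2$. Let $\hat\beta_n^0$ be an initial estimator and put $e_i=r_{[i]}(\hat\beta_n^0)$.

If $e_{\lceil n/2\rceil}=0$, 2S-LWS-Q returns $\hat\beta_n^0$. Otherwise, let $k_0=\min\{i:e_i>0\}$ and $k=\max\{k_0,\min(3p,\lceil n/2\rceil)\}$, and use the weights
$$\hat w_i=\frac{a_i}{e_{\max(i,k)}^2},\qquad a_i=a\Big(\max\Big\{\frac{2i-1}{2n},\frac kn\Big\}\Big).\tag{1}$$

Up to a common factor, Čížek's weights are (1) with $k=k_0$. His choice avoids division by zero, and ours also avoids division by an extremely small residual. The results below apply to his choice too, under one additional condition given in Theorem 4.2.

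## 3 Fundamental properties of 2S-LWS-Q

As in Čížek (2007), the breakdown point is the largest fraction of observations that can be replaced arbitrarily while the estimate stays bounded. The next result adapts his Theorem 4.2 to (1), with a slightly better constant.

**Theorem 3.1** *Suppose that any $p$ of $x_1,\dots,x_n$ are linearly independent and that $\hat\beta_n^0$ has breakdown point $\varepsilon_n^{0*}$. For either choice of $k$, the breakdown point of 2S-LWS-Q is at least $\min\{\varepsilon_n^{0*},\lfloor(n-p)/2\rfloor/n\}$.*

The value $\lfloor(n-p)/2\rfloor/n$ is the upper bound for regression equivariant estimators, and LTS attains it (Rousseeuw and Leroy, 1987, Chapter 3). Hence so does 2S-LWS-Q started from LTS.

## 4 Asymptotics of 2S-LWS

The weights (1) are irregular and need not be bounded or monotone. We first give a limit theorem for general weights of this kind and then apply it to (1).

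### 4.1 Assumptions

Let $F$ and $f$ be the distribution function and density of $\varepsilon_i$. Let $H$ and $q$ be the distribution and quantile functions of $|\varepsilon_i|$.

**Assumption A**

**A1** The sequence $(x_i,\varepsilon_i)$ is strictly stationary and ergodic, $E\|x_1\|^\lambda<\infty$ for some $\lambda>2$, and $\Sigma=Ex_1x_1^\top$ is nonsingular. Each $\varepsilon_i$ is independent of $\mathcal F_{i-1}=\sigma(x_1,\dots,x_i,\varepsilon_1,\dots,\varepsilon_{i-1})$.

**A2** The density $f$ is even and nonincreasing on $[0,\infty)$. For some $L$ and $\alpha\in(0,1]$, $|f(s)-f(s')|\le L|s-s'|^\alpha$ for all $s,s'$.

To describe the weights, put
$$\ell=\lceil\log^2n\rceil,\quad \tau_i=\frac{n-i+1}n,\quad \xi_i=r_{[i]}(\beta^0),\quad \psi_i=\hat w_i\xi_iI(i>\ell),\quad\psi_0=0.$$

**Assumption B**

**B1** There is a nonrandom $w:(0,1)\to[0,\infty)$ with at most countably many discontinuities such that $\hat w_{\lceil nt\rceil}\to w(t)$ in probability at every continuity point $t$.

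**B2** $\max_{i\le\ell}\hat w_i=O_p(n^{2-\eta})$ for some $\eta>0$.

**B3** For every $\nu>0$,
$$\max_{i>\ell}\tau_i^\nu\hat w_i(1+\xi_i^2)+\sum_{i=1}^n\tau_i^\nu|\psi_i-\psi_{i-1}|=O_p(1).$$

For example, B2 and B3 hold if the weights have total variation $O_p(1)$ and vanish for $i>cn$, where $c<1$.

Compared with Theorem 5.1 and Corollary 5.2 of Čížek (2007), we drop the mixing rate, the condition $\max_i\|x_i\|=O_p(n^{1/4})$, the finite error variance, the boundedness of the weights and their rate of convergence. Hölder continuity replaces differentiability of $f$.

The two sets of assumptions are not nested. We add strict stationarity and B3, and we make explicit the independence from the past, which gives the martingale property used in his proof. We also add unimodality, because some identification condition is indispensable. For instance, take the location model with errors $0.45N(-M,1)+0.1N(0,1)+0.45N(M,1)$ and large $M$. The population objective of half-sample LTS is about $0.4M^2$ at the true value and about $0.05M^2$ at distance $M$ from it, so LTS is inconsistent.

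### 4.2 Asymptotic normality

Define
$$A_w=E\big[\varepsilon_1^2w^2\{H(|\varepsilon_1|)\}\big],\qquad C_w=-2\int_0^\infty s\,w\{H(s)\}\,df(s),$$
$$T_n=n^{-1/2}\sum_{i=1}^nx_i\varepsilon_iw\{H(|\varepsilon_i|)\}.$$

**Theorem 4.1** *Under Assumptions A and B, $A_w$ and $C_w$ are finite. If $C_w>0$, then*
$$\sqrt n(\hat\beta_n-\beta^0)=(C_w\Sigma)^{-1}T_n+o_p(1)\ \xrightarrow{d}\ N\big(0,A_wC_w^{-2}\Sigma^{-1}\big).$$
*Moreover, uniformly for $\theta$ in bounded sets,*
$$S_n(\beta^0+n^{-1/2}\theta)-S_n(\beta^0)=-2\theta^\top T_n+C_w\theta^\top\Sigma\theta+o_p(1).\tag{2}$$

Lemma 5.3 of Čížek (2007) verifies convergence of the quantile weights for independent data with finite variance and an $n^{2/5}$-consistent initial estimator. The next theorem shows that consistency alone is enough.

**Theorem 4.2** *Let Assumption A hold and let $\hat\beta_n^0\to\beta^0$ in probability. Then the weights (1) satisfy Assumption B with $w=w^Q:=a/q^2$. Writing $A$ and $C$ for the corresponding constants, we have $C>0$ and*
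$$\sqrt n(\hat\beta_n-\beta^0)\xrightarrow{d}N(0,V_Q\Sigma^{-1}),\qquad V_Q=A/C^2.$$
*The same holds for $k=k_0$ if $P(e_{k_0}\ge n^{-2+\eta})\to1$ for some $\eta>0$.*

The initial estimator may be half-sample LTS whenever $f\{q(1/2)\}<f(0)$, since Theorem 4.1 then shows it to be consistent.

Standard errors can be computed without estimating a density. Let $\Sigma_n=n^{-1}\sum_ix_ix_i^\top$ and $\hat A_n=n^{-1}\sum_ia_i\hat w_i$. Choose any $\theta_n$ with $n\hat A_n\theta_n^\top\Sigma_n\theta_n=1$, and set
$$\hat C_n=\tfrac12\hat A_n\{S_n(\hat\beta_n+\theta_n)+S_n(\hat\beta_n-\theta_n)-2S_n(\hat\beta_n)\}.$$

**Corollary 4.3** *Under the assumptions of Theorem 4.2, $\hat A_n\to A$ and $\hat C_n\to C$ in probability.*

## 5 Asymptotic efficiency

Let $\sigma^2=E\varepsilon_1^2\le\infty$. The variance factor of the normal-scores estimator is
$$V_{NS}=\Big(\int_{\{0<F<1\}}\frac{f^2(s)}{\phi[\Phi^{-1}\{F(s)\}]}\,ds\Big)^{-2}.$$
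The Chernoff–Savage inequality states that $V_{NS}\le\sigma^2$. The following is our main result.

**Theorem 5.1** *Let $f$ satisfy A2.*

*(a) We have $V_Q\le1/A\le\sigma^2$. Each inequality is an equality if and only if $f$ is normal.*

*(b) If $w^Q$ is quasi-concave, then $V_Q\le V_{NS}$, with equality if and only if $f$ is normal.*

*(c) If $y\mapsto\log f(\sqrt y)$ is convex or concave on $(0,\infty)$, then $w^Q$ is monotone, so (b) applies. The value $-\infty$ is allowed in the concave case. The convex case includes every scale mixture of centered normal laws that satisfies A2.*

For double exponential errors, the efficiencies relative to maximum likelihood are $0.50$ for LS, $2/\pi\approx0.64$ for normal scores, and $0.76$ for 2S-LWS-Q. The last value is from Table 5 of Čížek (2007).

The middle term in (a) has a practical use. Under the assumptions of Theorem 4.2, confidence intervals based on the matrix $(n\hat A_n\Sigma_n)^{-1}$ have at least their nominal coverage in the limit. When $\sigma^2<\infty$, their length relative to the usual LS intervals tends to $(A\sigma^2)^{-1/2}$, which is less than one unless the errors are normal.

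## 6 Conclusion

For symmetric, unimodal, Hölder continuous errors, the normal law is the least favorable case for 2S-LWS-Q relative to LS. At every other such law the high-breakdown estimator is asymptotically more precise. When its limiting weights are quasi-concave, the same is true relative to normal scores. These comparisons are first-order and hold at each fixed error law. We make no claim for asymmetric or multimodal errors.

## A Proof of the fundamental properties

*Proof of Theorem 3.1:* Replace $m\le\min\{n\varepsilon_n^{0*},\lfloor(n-p)/2\rfloor\}$ observations and put $j=n-m$. The initial estimate stays bounded, so we may assume $e_{\lceil n/2\rceil}>0$. Since $j$ original observations remain, $e_j$ stays bounded too.

We have $j\ge\lceil n/2\rceil\ge k$, and therefore
$$\frac{a_j}{e_j^2}\,r_{[j]}^2(\hat\beta_n)\le S_n(\hat\beta_n)\le S_n(\hat\beta_n^0)\le\sum_ia_i.$$
All $a_i$ lie between $a\{1/(2n)\}$ and $a\{1-1/(2n)\}$. Thus $j$ residuals at $\hat\beta_n$ are bounded uniformly over the replacements. At least $j-m\ge p$ of them belong to original observations, and the linear independence of any $p$ original regressors bounds $\hat\beta_n$. □

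## B Proofs of the asymptotic properties

By decreasing $\lambda$ or $\alpha$, assume $\lambda=2+\alpha$. Constants $c$ may change from line to line. The symbol $K_n$ denotes an $O_p(1)$ variable that does not depend on $b,s,t,i$. The exponent $\kappa\in(0,1)$ may be decreased finitely many times.

The event $\Omega_n=\{n^{-1}\sum_i\|x_i\|^\lambda\le E\|x_1\|^\lambda+1\}$ has probability tending to one, and on it $\max_i\|x_i\|\le cn^{1/\lambda}$. We use three published results.

* **Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). Martingale differences $\zeta_i$ with sum of conditional variances $W$ satisfy $E|\sum\zeta_i|^\lambda\le c(EW^{\lambda/2}+\sum E|\zeta_i|^\lambda)$.
* **Freedman's (1975) inequality.** If also $|\zeta_i|\le B$, then $P(|\sum\zeta_i|\ge y,\,W\le W_0)\le2\exp\{-y^2/(2W_0+2By)\}$.
* **The uniform ergodic theorem** (Adams and Nobel, 2010). For a stationary ergodic sequence in Euclidean space, relative frequencies converge almost surely, uniformly over any countable Vapnik–Chervonenkis class of Borel sets.

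We also use dominated convergence for random integrands that converge pointwise in probability and are bounded by $K_n$ times an integrable function. This follows from the usual theorem on the events $\{K_n\le M\}$.

Write $b=\beta-\beta^0$, $d_i=x_i^\top b$ and $\rho=\max(\|b\|,n^{-1/2})$. Let $H_{n,b}$ and $q_{n,b}$ be the empirical distribution and quantile functions of the $|\varepsilon_i-d_i|$, and put $\Delta_b=q_{n,b}-q_{n,0}$. Sorting is a contraction in $L^\lambda$, so
$$\|\Delta_b\|_{L^\lambda(0,1)}\le K_n\|b\|.\tag{3}$$
The variables $U_i=H(|\varepsilon_i|)$ are independent and uniform. Put $g=f\circ q$, with $g(1)=0$, and
$$Z_n(t)=n^{-1}\sum_ix_i\operatorname{sgn}(\varepsilon_i)I(U_i>t).$$

**Lemma B.1** *Under Assumption A, for $\|b\|\le1$:*

*(i) $|g(t)-g(t')|\le c|t-t'|^\kappa$ on $[0,1]$;*

*(ii) $|H\{q_{n,b}(t)\}-t|\le K_n\rho^{1/2}$ on $(0,1)$;*

*(iii) $\sqrt n\|Z_n(t)-Z_n(t')\|\le K_n\max(|t-t'|,1/n)^\kappa$ on $[0,1]$.*

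*Proof:* (i) Let $0\le s<s'$ and $y=f(s)-f(s')>0$. Then $f\ge y/2$ on $[s,s+(y/2L)^{1/\alpha}]\subset[s,s']$. Hence $H(s')-H(s)\ge y(y/2L)^{1/\alpha}$.

(ii) The fraction of indices with $|d_i|>\rho^{1/2}$ is at most $K_n\rho$. Also, $\sup|H_{n,0}-H|\le K_nn^{-1/2}$ and $H$ is Lipschitz. Thus $\sup|H_{n,b}-H|\le K_n\rho^{1/2}$, which gives (ii) because $H$ is continuous.

(iii) By Rosenthal's inequality, the increment of $\sqrt nZ_n$ over an interval of length $y\ge1/n$ has $\lambda$th moment at most $c(y^{\lambda/2}+n^{1-\lambda/2}y)\le cy^{\lambda/2}$.

Let $2^J\le n<2^{J+1}$. For $j\le J$, let $Y_j$ be the largest norm of an increment over a dyadic interval of length $2^{-j}$. Then $EY_j\le c2^{-j(1/2-1/\lambda)}$, so $\sum_{j\le J}2^{j\kappa}Y_j=O_p(1)$ for $\kappa<1/2-1/\lambda$. An interval between multiples of $2^{-J}$ is a union of at most two dyadic intervals of each length. This proves (iii) at such points.

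Within a dyadic interval $B$ of length $2^{-J}$, the oscillation is at most $n^{-1/2}\sum_i\|x_i\|I(U_i\in B)$. The sum has bounded $\lambda$th moment, by Rosenthal's inequality after conditional centering. The largest oscillation is therefore $O_p(n^{1/\lambda-1/2})$. □

**Lemma B.2** *Let $D_b(t)=\int_t^1\Delta_b$. Under Assumption A, for $\|b\|\le1$ and $1/n\le t\le1-1/n$,*
$$|D_b(t)+b^\top Z_n(t)-g(t)b^\top\Sigma_nb|\le K_n\rho^{2+\kappa}(1-t)^\kappa.\tag{4}$$

*Proof:* For $s\ge0$ let
$$J_b(s)=n^{-1}\sum_i\{(|\varepsilon_i-d_i|-s)_+-(|\varepsilon_i|-s)_+\}.$$
We first show that
$$|J_b(s)+b^\top Z_n\{H(s)\}-f(s)b^\top\Sigma_nb|\le K_n\rho^{2+\kappa}.\tag{5}$$

The first two terms sum to $n^{-1}\sum_iR_i$, where $R_i$ is the first-order Taylor remainder of the convex function $d\mapsto(|\varepsilon_i-d|-s)_+$ at $d=d_i$. Thus
$$0\le R_i\le2|d_i|\,I\big(\big||\varepsilon_i|-s\big|\le|d_i|\big).$$
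The function $d\mapsto E\{(|\varepsilon_1-d|-s)_+-(|\varepsilon_1|-s)_+\}$ is even and has second derivative $f(s+d)+f(s-d)$. It follows that
$$|E(R_i\mid\mathcal F_{i-1})-f(s)d_i^2|\le c|d_i|^\lambda,\qquad E(R_i^2\mid\mathcal F_{i-1})\le c|d_i|^\lambda.$$

Apply Freedman's inequality to the centered $R_i$ multiplied by the predictable indicators $I(\|x_i\|\le cn^{1/\lambda})$, which equal one on $\Omega_n$. On any nonrandom set of polynomially many pairs $(b,s)$, with probability tending to one, the left side of (5) is at most
$$c\{\rho^{2+\alpha}+\rho^{1+\alpha/2}(n^{-1}\log n)^{1/2}+\rho n^{1/\lambda-1}\log n\}\le c\rho^{2+\kappa}.$$

To cover all $s$, split $[0,\infty)$ into cells $[jn,(j+1)n)$. Let $\pi_j=P\{(j-1)n\le|\varepsilon_1|<(j+2)n\}$, so that $\sum\pi_j\le3$.

At most $3n^3$ cells have $\pi_j\ge n^{-3}$. Use nets of mesh $n^{-2}$ in these cells and in the unit ball. By Lemma B.1(iii), passing to the nearest net point changes the expression in (5) by at most $K_n(n^{-2}+\rho n^{-1/2-\kappa}+\rho^2n^{-2\alpha})$. This proves (5) on these cells.

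For the remaining cells, the probability that some enlarged cell $[(j-1)n,(j+2)n)$ contains two absolute errors is at most $n^2\sum_{\pi_j<n^{-3}}\pi_j^2\le3/n$. Otherwise, on $\Omega_n$ and for large $n$, at most one $R_i$ is nonzero, so $n^{-1}\sum R_i\le c\rho n^{1/\lambda-1}$. These cells also have $s\ge n$, whence $f(s)\le1/n$. This completes (5).

Next we use the variational formula for integrated quantiles (see Rockafellar and Uryasev, 2000):
$$\int_t^1q_{n,b}=\min_s\Big\{s(1-t)+n^{-1}\sum_i(|\varepsilon_i-d_i|-s)_+\Big\}.$$
The minimum is attained at $s=q_{n,b}(t)$. Hence
$$J_b\{q_{n,b}(t)\}\le D_b(t)\le J_b\{q_{n,0}(t)\}.$$
Since $f=g\circ H$ on $[0,\infty)$, (5) and Lemma B.1 bound the left side of (4) by $K_n\rho^{2+\kappa/2}$.

The same quantity is at most $K_n(1-t)^\kappa$, by (3), Lemma B.1, $Z_n(1)=0$ and $g(1)=0$. A geometric mean of the two bounds, with sufficiently small weight on the second, gives (4) with a smaller $\kappa$. □

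**Lemma B.3** *Under Assumption A, there are $\delta,c_1,c_2>0$ such that, with probability tending to one, for all $\|b\|\le\delta$,*
$$c_1i/n\le r_{[i]}(\beta^0+b)\le c_2i/n\quad(\ell\le i\le\lceil n/2\rceil),\qquad r_{[3p]}(\beta^0+b)\ge n^{-9/5}.$$

*Proof:* Choose $s_0>0$ with $f(2s_0)>0$. Choose $\delta\le1$ so that, on $\Omega_n$, at least half of the $|d_i|$ are at most $s_0$. For $s\le s_0$, the compensator of the count $nH_{n,b}(s)$ then lies between $f(2s_0)ns$ and $2f(0)ns$. By Freedman's inequality, the count deviates from it by more than $f(2s_0)ns/2$ with probability at most $2e^{-cns}$.

Take a union bound over nets of mesh $n^{-2}$ in $b$ and in $s\in[n^{-1}\log^{3/2}n,s_0]$. Moving $b$ to the net changes each residual by at most $cn^{-3/2}$. So $H_{n,b}(s)/s$ is bounded away from zero and infinity for $2n^{-1}\log^{3/2}n\le s\le s_0/2$. This proves the first claim for $\ell\le i\le t_0n$, with some $t_0>0$.

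For larger $i$, the lower bound follows by monotonicity. The upper bound follows because, for a large $c$, eventually more than half of the observations satisfy $|\varepsilon_i|+\|x_i\|\le c$.

For the second claim, put $s=n^{-9/5}$ and take a net of mesh $sn^{-1/2}$ in $b$. If the claim fails on $\Omega_n$ and $n$ is large, then $3p$ absolute residuals at some net point are at most $2s$. By successive conditioning, this has probability at most $c(n^{1/2}/s)^p(ns)^{3p}=cn^{-p/10}$. □

*Proof of Theorem 4.1:* Put
$$w_n(t)=\hat w_{\lceil nt\rceil}I(t>\ell/n),\quad \Psi_n=w_nq_{n,0},\quad\Psi=wq,\quad M_n(b)=\int_0^1w_nq_{n,b}^2.$$
By B3, $w_n(1+q_{n,0}^2)\le K_n(1-t)^{-\nu}$ for each $\nu>0$. By B1, $w(1+q^2)\le c(1-t)^{-\nu}$ at continuity points of $w$. The function $g$ is continuous and nonincreasing with $g(t)\le c(1-t)^\kappa$. Thus $A_w=\int\Psi^2$ and $C_w=-2\int\Psi\,dg$ are finite, and dominated convergence gives
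$$\int|\Psi_n-\Psi|\to0,\qquad-2\int\Psi_n\,dg\to C_w,\qquad M_n(0)\to\int wq^2\tag{6}$$
in probability.

The difference $S_n(\beta^0+b)-nM_n(b)$ is nonnegative for all $b$. By B2 and Lemma B.3, it is $O_p(\ell^3n^{-\eta})$ uniformly for $\|b\|\le\delta$. Hence $\hat b=\hat\beta_n-\beta^0$ satisfies
$$M_n(\hat b)\le\inf_{\|b\|\le\delta}M_n(b)+o_p(1/n).\tag{7}$$

*Step 1: consistency.* For $s,d\ge0$, the derivative of $P(|\varepsilon_1-d|\le s)$ in $d$ is $f(s+d)-f(s-d)\le0$. By compactness and nonsingularity of $\Sigma$, there is $c_0\in(0,1)$ with $P(|x_1^\top\theta|\ge c_0)\ge c_0$ for all unit vectors $\theta$. Fix $\gamma>0$. For $\|b\|\ge\gamma$,
$$P(|\varepsilon_1-x_1^\top b|\le s)\le\bar H(s):=(1-c_0)H(s)+c_0P(|\varepsilon_1-c_0\gamma|\le s)\le H(s).$$
Let $\bar q\ge q$ be the left-continuous quantile function of $\bar H$.

The sets $\{(x,e):|e-x^\top b|\le s\}$ form a Vapnik–Chervonenkis class, and each is a pointwise limit of such sets with rational parameters. The uniform ergodic theorem therefore gives $\liminf_n\underline q_n(t)\ge\bar q(t)$, where $\underline q_n=\inf_{\|b\|\ge\gamma}q_{n,b}$. By dominated convergence,
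$$\inf_{\|b\|\ge\gamma}M_n(b)\ge\int w_n\min(\underline q_n,\bar q,q_{n,0}+1)^2\to\int w\min(\bar q,q+1)^2.$$

Since $C_w>0$ and $df$ has no atoms, some $s>0$ in the support of $df$ has $H(s)<1$, with $w$ continuous and positive at $H(s)$. There $f(s-d)>f(s+d)$ for all small $d>0$, so $\bar H(s)<H(s)$. Consequently $\bar q>q$ near $H(s)$, and the last integral exceeds $\int wq^2$. With (6) and (7), this proves $\hat b\to0$ in probability.

*Step 2: the main term.* We have
$$M_n(b)-M_n(0)=2\int\Psi_n\Delta_b+\int w_n\Delta_b^2.\tag{8}$$
For a function $\chi$, let $\mathcal L_n\chi=\sum_{i>\ell}(\psi_i-\psi_{i-1})\chi(1-\tau_i)$. If $\chi$ is continuous, has bounded variation and vanishes at 1, summation by parts gives $\mathcal L_n\chi=-\int\Psi_n\,d\chi$. Lemma B.2 and B3 thus yield, uniformly for $\|b\|\le1$,
$$\int\Psi_n\Delta_b=\mathcal L_nD_b=-b^\top\mathcal L_nZ_n+(\mathcal L_ng)\,b^\top\Sigma_nb+O_p(\rho^{2+\kappa}).$$
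By (6), $\mathcal L_ng\to C_w/2$.

Fix an integer $m$, and let $Z_n^m$ interpolate $Z_n$ linearly at the points $j/m$. For $n\ge m$, Lemma B.1(iii) gives
$$\sqrt n\|(Z_n-Z_n^m)(1-\tau_i)\|\le K_n\min(1/m,\tau_i)^\kappa\le K_nm^{-\kappa/2}\tau_i^{\kappa/2},$$
with $K_n$ independent of $m$. So $\sqrt n\|\mathcal L_n(Z_n-Z_n^m)\|\le K_nm^{-\kappa/2}$.

Let $\Psi^m$ be the step function obtained by averaging $\Psi$ on the intervals $((j-1)/m,j/m]$. By (6),
$$\sqrt n\mathcal L_nZ_n^m=-\sqrt n\int\Psi\,dZ_n^m+o_p(1)=n^{-1/2}\sum_ix_i\operatorname{sgn}(\varepsilon_i)\Psi^m(U_i)+o_p(1).$$
The mean squared distance of the last normalized sum from $T_n$ is $E\|x_1\|^2\int(\Psi^m-\Psi)^2$, which tends to zero as $m\to\infty$. Hence $\sqrt n\mathcal L_nZ_n=T_n+o_p(1)$. Uniformly for $\|b\|\le1$, we obtain
$$2\int\Psi_n\Delta_b=-2n^{-1/2}b^\top T_n+C_wb^\top\Sigma b+\rho^2\{o_p(1)+O_p(\rho^\kappa)\}.\tag{9}$$

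*Step 3: the remainder.* The bounds in this step are uniform over $\|b\|\le Bn^{-1/2}$, for fixed $B$. Fix $\gamma\in(0,1/2)$ and put $\omega=n^{-1/2-\kappa/4}$. For $t\in[\gamma,1-\gamma]$, Lemmas B.1 and B.2 give
$$|D_b(t\pm\omega)-D_b(t)|\le K_nn^{-1-\kappa/2}=K_n\omega^2.$$
So the averages of $\Delta_b$ over $[t-\omega,t]$ and $[t,t+\omega]$ are at most $K_n\omega$ in absolute value. Both quantile functions are monotone, and therefore
$$|\Delta_b(t)|\le K_n\omega+q_{n,0}(t+\omega)-q_{n,0}(t-\omega).$$
Integration gives $\int_\gamma^{1-\gamma}|\Delta_b|\le K_n\omega$.

Using (3) and letting $\gamma\to0$, we find that $\sqrt n\Delta_b\to0$ in $L^1$, in probability. Interpolation with (3) extends this to $L^{\lambda'}$ for $2<\lambda'<\lambda$. By B3, $w_n$ is bounded in probability in every $L^m$ with $m<\infty$. Hölder's inequality gives $\int w_n\Delta_b^2=o_p(1/n)$. With (8) and (9), this proves (2).

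*Step 4: the limit law.* Put $b^*=n^{-1/2}(C_w\Sigma)^{-1}T_n=O_p(n^{-1/2})$. The last term of (8) is nonnegative at $\hat b$ and is $o_p(1/n)$ at $b^*$. Hence (7), (9) and consistency imply
$$C_w(\hat b-b^*)^\top\Sigma(\hat b-b^*)\le o_p(\|\hat b\|^2+1/n).$$
It follows that $\hat b-b^*=o_p(n^{-1/2})$. The summands of $T_n$ are stationary ergodic martingale differences with covariance $A_w\Sigma$, so $T_n\to N(0,A_w\Sigma)$ in distribution (Billingsley, 1961). □

The next lemma is the reason that neither moments of the errors nor a rate for the initial estimator are needed.

**Lemma B.4** *Under Assumption A, if $\hat\beta_n^0$ is consistent, then $\max_{i>\ell}\xi_i/e_i=O_p(1)$.*

*Proof:* Lemma B.3 covers $i\le\lceil n/2\rceil$ and gives $e_i\ge c_1/2$ for larger $i$. Define
$$B_j=\#\{i:2^j\le|\varepsilon_i|\le2\|x_i\|\},\qquad G_j=\#\{i:2^{j-1}\le|\varepsilon_i|<2^j,\ \|x_i\|\le2^{j-2}\},$$
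and $\mu_j=nP(2^{j-1}\le|\varepsilon_1|<2^j)$. Unimodality gives $\mu_j\ge n2^jf(2^j)$ and
$$EB_j\le4nf(2^j)E\|x_1\|\le c2^{-j}\mu_j.$$

If $\mu_j\le2^{j/2}$, then $P(B_j\ge1)\le c2^{-j/2}$. Suppose instead that $\mu_j>2^{j/2}$. Then $P(B_j>\mu_j/4)\le c2^{-j}$. For all $j$ beyond a fixed index, the compensator of $G_j$ is at least $\mu_j/2$ on $\Omega_n$, and its martingale part has variance at most $\mu_j$. Thus $P(G_j<\mu_j/4,\Omega_n)\le16/\mu_j$.

Summing these bounds, for large $J$ we get
$$P(\Omega_n,\ B_j>G_j\text{ for some }j\ge J)\le c2^{-J/2}.$$

Now suppose that $B_j\le G_j$ for all $j\ge J$ and that $\|\hat\beta_n^0-\beta^0\|\le1$. If $2^j\le\xi_i<2^{j+1}$ with $j\ge J$, then at least $n-i+1-B_j+G_j\ge n-i+1$ initial absolute residuals are at least $2^{j-2}$. So $e_i\ge\xi_i/8$. If $\xi_i<2^J$ and $i>\lceil n/2\rceil$, then $\xi_i/e_i\le2^{J+1}/c_1$. Since $J$ is arbitrary, the lemma follows. □

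*Proof of Theorem 4.2:* We work on the event of Lemma B.3, with $\|\hat\beta_n^0-\beta^0\|\le\delta$ and $n$ large. There $k\le3p<\ell$. We use the elementary bounds $a(t)\le ct^2$ and $a'(t)\le ct$ on $(0,3/4]$, and $a_i\le c\{1+\log(1/\tau_i)\}$.

Lemma B.1(ii) gives $e_{\lceil nt\rceil}\to q(t)$ in probability, which proves B1. For $i\le\ell$ we have $\hat w_i\le c(\ell/n)^2/e_k^2$. So B2 follows from $e_{3p}\ge n^{-9/5}$, or from the additional condition when $k=k_0$.

For B3, put $m=\lceil n/2\rceil$. Lemmas B.3 and B.4 give
$$\hat w_i\le c,\quad\xi_i\le c\quad(\ell<i\le m),\qquad\hat w_i(1+\xi_i^2)\le K_na_i\quad(i>m).$$
This bounds the maximum in B3.

For the sum, it suffices to bound the positive increments, because
$$\sum_i\tau_i^\nu(\psi_i-\psi_{i-1})=\sum_i\psi_i(\tau_i^\nu-\tau_{i+1}^\nu)\ge0.$$
The first nonzero increment is $\psi_{\ell+1}\le c$. For $i>\ell+1$, the monotonicity of $a_i,e_i,\xi_i$ and Lemma B.4 give
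$$(\psi_i-\psi_{i-1})_+\le\frac{a_i\xi_i-a_{i-1}\xi_{i-1}}{e_i^2}\le K_n\frac{a_i-a_{i-1}}{e_i}+\hat w_i(\xi_i-\xi_{i-1}).$$
For $i\le m$ we have $(a_i-a_{i-1})/e_i\le c/n$, so these terms sum to at most $K_n$. For $i>m$, their sum with the factors $\tau_i^\nu$ is at most
$$K_n\sum_{i>m}\tau_i^\nu(a_i-a_{i-1})+K_n\sum_{i>m}\frac{\xi_i-\xi_{i-1}}{\xi_i^2}\le K_n\int_0^1\{1+\log(1/s)\}\nu s^{\nu-1}ds+\frac{K_n}{\xi_m}.$$
This is $O_p(1)$, so B3 holds. Finally, $C>0$ because $w^Q>0$ and $f$ is not constant. Theorem 4.1 completes the proof. □

*Proof of Corollary 4.3:* By B2, the first $\ell$ terms contribute $o_p(1)$ to $\hat A_n$. The rest converge to $\int aw^Q=\int(w^Qq)^2=A$ by dominated convergence. Hence $\theta_n=O_p(n^{-1/2})$. By (2), the second difference in $\hat C_n$ equals $2Cn\theta_n^\top\Sigma\theta_n+o_p(1)=2C/A+o_p(1)$. □

## C Proof of the efficiency bounds

The change to the normal scale and the final use of the Cauchy–Schwarz inequality in (a) follow the proof of the Chernoff–Savage inequality by Gastwirth and Wolff (1968). The additional ingredients are the identity for $C$ in (11) and the comparison in (b).

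*Proof of Theorem 5.1:* Let $h=F^{-1}\circ\Phi$. This function is odd and continuously differentiable, with $h'>0$. Put
$$u(z)=\frac z{h(z)},\qquad v(z)=\frac1{h'(z)}=\frac{f\{h(z)\}}{\phi(z)},\qquad u(0)=v(0).$$
Both functions are even, positive and continuous. For $z\ne0$,
$$zu'=u-u^2/v.\tag{10}$$
Below, functions inside expectations are evaluated at $Z\sim N(0,1)$. We have $u(z)\le c(1+|z|)$, and Lemma B.1(i) gives $\phi(z)v(z)\le ce^{-\kappa z^2/2}$. Thus $Ev$ and $Euv$ are finite, and the boundary terms in the integrations by parts below vanish.

For $z>0$ and $t=2\Phi(z)-1$, we have $q(t)=h(z)$ and $w^Q(t)=u^2(z)$. Therefore $A=EZ^2u^2$ and $V_{NS}=(Ev)^{-2}$. Also,
$$C=-2\int_0^\infty zu\,d(\phi v)=2\int_0^\infty(zu)'\phi v\,dz=E(2uv-u^2).$$

By (10), $(zu^j)'=(j+1)u^j-ju^{j+1}/v$. Integrate this against $\phi$ on $[0,T]$ by parts and let $T\to\infty$, using monotone convergence for the last term. For $j=1,2$ we obtain
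$$EZ^2u=E(2u-u^2/v),\qquad A=E(3u^2-2u^3/v),$$
with all terms finite. Writing $R=(v-u)^2/v\ge0$, we conclude that
$$C=A+2E(uR),\qquad Ev=EZ^2u+ER.\tag{11}$$

(a) By (11), $C\ge A$, so $V_Q=A/C^2\le1/A$. Equality holds exactly when $u=v$. By (10), this means that $u$ is constant, that is, $f$ is normal.

If $\sigma^2=\infty$, then $1/A<\sigma^2$. Otherwise the Cauchy–Schwarz inequality gives
$$1=\{E(Zu\cdot h)\}^2\le EZ^2u^2\cdot Eh^2=A\sigma^2.$$
Equality holds exactly when $z^2/h(z)$ is proportional to $h(z)$, again only for normal $f$.

(b) Rescale the errors so that $A=1$. We must compare $C$ with $Ev$. Since $EZ^2=EZ^2u^2=1$, (11) gives
$$C-Ev=\tfrac12EZ^2(1-u)^2+E\{(2u-1)R\}.\tag{12}$$
Only the set $\{u<1/2\}$ can contribute negatively.

We first show that $u(0)>1/2$. Let $z>0$ and $t=2\Phi(z)-1$. Unimodality gives $t\le2f(0)h(z)$, so $u(z)\le2\phi(0)u(0)z/t$. The square $[-z,z]^2$ contains the disc of radius $z$, so
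$$t^2\ge1-e^{-z^2/2}\ge\frac{z^2}{2+z^2}.$$
Hence $u^2(z)\le(2/\pi)u^2(0)(2+z^2)$, and $1=EZ^2u^2\le(10/\pi)u^2(0)<4u^2(0)$.

The function $u$ is quasi-concave on $[0,\infty)$ because $w^Q$ is. So $\{z>0:u(z)<1/2\}$ is either empty or a half-line on which $u$ is nonincreasing. On this set, (10) gives $v\le u$ and
$$R=(1-v/u)(-zu')\le-zu'.$$
Put $\Gamma=(1/2-u)_+^2$. Then $\Gamma'=-(1-2u)_+u'$ and $\Gamma\le(1-u)^2/4$. Gaussian integration by parts yields
$$E\{(1-2u)_+R\}\le EZ\Gamma'=E(Z^2-1)\Gamma\le\tfrac14EZ^2(1-u)^2.$$
Substituting in (12), we obtain
$$C-Ev\ge\tfrac14EZ^2(1-u)^2.$$
Thus $V_Q=C^{-2}\le(Ev)^{-2}=V_{NS}$, strictly unless $u\equiv1$. For normal $f$, both variances equal $\sigma^2$.

(c) Fix $\gamma>0$ and let $N(s)=F(s)-\Phi(\gamma s)$ for $s\ge0$, so that $N(0)=N(\infty)=0$. The sign of $N'(s)$ is the sign of
$$\log f(\sqrt y)+\gamma^2y/2-\log\{\gamma\phi(0)\}\qquad\text{at }y=s^2.$$

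In the convex case, $\{N'<0\}$ is therefore an interval. Suppose that $N(s_1)<0<N(s_2)$ with $s_1<s_2$. Then $N'$ is negative somewhere before $s_1$ and somewhere after $s_2$. It is thus negative throughout $[s_1,s_2]$, a contradiction.

For $z>0$, $N\{h(z)\}$ has the sign of $u(z)-\gamma$. Since $\gamma$ was arbitrary, $u$ is nonincreasing on $(0,\infty)$. In the concave case $\{N'>0\}$ is an interval, and the same argument with the signs reversed shows that $u$ is nondecreasing. In both cases $w^Q$ is monotone.

Finally, for a normal scale mixture, $f(\sqrt y)$ is a mixture of exponential functions of $y$. It is log-convex by Hölder's inequality. □
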